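# On the Exact Size of the Free Lunch in A/B Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-budget best-arm identification with two arms and rewards in a one-parameter exponential family. For Bernoulli rewards, Wang, Ariu and Proutiere showed that the error exponent of uniform sampling cannot be improved on one instance without being degraded on another. We compare the error probabilities themselves, and determine how many samples adaptivity can save *simultaneously on all instances* whose standardized gap is at most $\Delta$. As $\Delta\to0$, uniformly over budgets $T\ge \Delta^{-4}/\log(1/\Delta)$, this number is asymptotically
$$\mathfrak c\,|\gamma|^{4/3}\Big(\frac1T+\Big(\frac{\gamma\Delta^2}{48}\Big)^2\Big)^{-1/3}.$$
Here $\gamma\neq0$ is the skewness of the rewards, and $\mathfrak c=0.2900\ldots$ is an explicit multiple of the expected maximum of Brownian motion minus a parabola. The saving thus grows until $T$ is of order $\Delta^{-4}$ and then levels off at $3.83\,|\gamma|^{2/3}\Delta^{-4/3}$. A simple algorithm attains it. We also strengthen the impossibility theorem from exponents to constant factors: an algorithm whose error is within a constant factor of that of uniform sampling on each instance cannot gain more than a constant factor on any instance.

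## 1 Introduction

We consider fixed-budget best-arm identification with two arms, that is, A/B testing. The rewards of arm $k\in\{1,2\}$ are i.i.d. with law $e^{\xi_kx-\phi(\xi_k)}\nu(dx)$. The parameters $\xi_1\ne\xi_2$ are unknown and lie in an open interval $\Xi$ on which $\phi$ is finite and $\phi''>0$. The means are $\mu_k=\phi'(\xi_k)$. Bernoulli, Poisson and exponential rewards are examples. An algorithm makes $T$ pulls, each chosen from the past rewards and a random seed, and then names an arm. We write $p_{\boldsymbol\mu,T}$ for the probability that it names the arm with the smaller mean.

The reference algorithm is *uniform sampling*. It pulls each arm $\lfloor T/2\rfloor$ times and names the arm with the larger total reward, breaking ties at random. We denote its error probability by $p^U_{\boldsymbol\mu,T}$.

Qin (2022) asked whether some algorithm is never worse than uniform sampling and sometimes better. Wang, Ariu and Proutiere (2024) gave a negative answer for two Bernoulli arms, with performance measured by the exponential decay rate of the error. They conjectured the same for every exponential family. However, this rate does not change when the budget changes by $o(T)$, or when the error is multiplied by $e^{o(T)}$. Two questions therefore remain.

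*Question 1.* Does the impossibility persist when error probabilities are compared up to constant factors?

*Question 2.* What is the largest $s$ such that some algorithm with budget $T$ is as accurate as uniform sampling with budget $T+s$ on every instance whose gap is at most $\Delta$?

**Contributions.**

(a) We answer Question 1 positively for every exponential family (Theorem 2.1). Gaining a large factor over uniform sampling on one instance forces the loss of a power of that factor on one of four fixed instances. The theorem of Wang et al. (2024) and its conjectured extension follow by taking logarithms.

(b) We answer Question 2 for small $\Delta$, with the exact constant (Theorem 2.3). The answer changes behavior when $T$ is of order $\Delta^{-4}$. Beyond this point it is of order $\Delta^{-4/3}$, whatever the budget. In particular, for skewed rewards and a small bound on the gap, uniform sampling is dominated in exact error probability at all large budgets.

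(c) We give an algorithm attaining this saving, Mirror Tracking (Theorem 6.1). In a short final phase, it moves the allocation in the direction *opposite* to the estimated best static allocation.

## 2 Preliminaries and Main Results

### 2.1 Error Probabilities as Expectations at a Tie

Write $(\xi_1,\xi_2)=(\alpha+\theta,\alpha-\theta)$ and index instances by $(\alpha,\theta)$. The standard deviation and skewness at the baseline $\alpha$ are
$$\sigma=\sigma(\alpha)=\phi''(\alpha)^{1/2},\qquad \gamma=\gamma(\alpha)=\phi'''(\alpha)/\sigma^3 .$$
The *standardized gap* is $2h$, where $h=\sigma|\theta|$. For small gaps it is equivalent to $|\mu_1-\mu_2|/\sigma$.

Let $u_t=1$ if arm 1 is pulled in round $t$, and $u_t=-1$ otherwise. Let $X_t$ be the reward, and let $\delta=\pm1$ encode the final answer in the same way. Let $\mathcal F_t$ be generated by the seed and the first $t$ rounds, so that $u_{t+1}$ is $\mathcal F_t$-measurable. Put
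$$Z_t=\frac{X_t-\phi'(\alpha)}{\sigma},\qquad S_t=\sum_{i\le t}u_iZ_i,\qquad D_t=\sum_{i\le t}u_i,\qquad A_t=\sum_{i\le t}Z_i .$$
Thus $D_t$ is the imbalance between the arms. The symbols $\mathbb P,\mathbb E$ refer to the tie $\xi_1=\xi_2=\alpha$, under which the $Z_t$ are i.i.d. for every algorithm.

For $\theta>0$, define
$$g=\frac{\phi(\alpha+\theta)+\phi(\alpha-\theta)}2-\phi(\alpha),\qquad r=r(h)=\frac{\phi(\alpha+\theta)-\phi(\alpha-\theta)-2\theta\phi'(\alpha)}{2h}.$$
The number $g$ is the exponent of uniform sampling, denoted $g(1/2,\boldsymbol\mu)$ by Wang et al. (2024). Taylor's formula gives
$$g=h^2/2+O(h^4),\qquad r=\gamma h^2/6+O(h^4).$$

Let $S'=S_T-rD_T$. The likelihood ratio of $(\alpha,\pm\theta)$ to the tie is $e^{\pm hS'-Tg}$. Hence
$$p_{\alpha,\pm\theta,T}=e^{-Tg}\,\mathbb E\big[e^{\pm hS'};\ \delta=\mp1\big].\tag{1}$$
Setting $q(h)=e^{Tg}(p_{\alpha,\theta,T}+p_{\alpha,-\theta,T})$, we obtain
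$$q(h)=\mathbb E\,e^{-h\delta S'}=\mathbb E\,e^{-h|S'|}+\mathbb E\big[2\sinh(h|S'|);\ \delta S'<0\big].\tag{2}$$

For uniform sampling with even $T$, this equals $\mathbb Ee^{-h|S_T|}$. Its decision is the likelihood ratio test between $\theta$ and $-\theta$, so $p^U$ is nonincreasing in the budget.

### 2.2 Main Results

**Theorem 2.1.** *For every instance $(\alpha,\theta)$ there are $\theta_0,c,\kappa,T_0>0$ with the following property. Let $T\ge T_0$ and $1\le R\le e^{cT}$. If an algorithm satisfies $p_{\alpha,\theta',T}\le R\,p^U_{\alpha,\theta',T}$ for $\theta'\in\{\pm\theta_0,\pm\theta_0/2\}$, then*
$$p_{\alpha,\theta,T}\ge c\,R^{-\kappa}\,p^U_{\alpha,\theta,T}.$$

With $R=e^{o(T)}$, the theorem says that an algorithm matching the exponent of uniform sampling everywhere exceeds it nowhere. With $R=O(1)$, it answers Question 1. Our main result measures the room that is left.

**Definition 2.2.** An algorithm with budget $T$ *saves $s$ samples* on $\boldsymbol\mu$ if $p_{\boldsymbol\mu,T}\le p^U_{\boldsymbol\mu,T+s}$. Let $\Lambda(J,\Delta)$ be the set of instances with $\alpha\in J$ and $0<2h\le\Delta$. Let $V(T,J,\Delta)$ be the supremum of the $s$ such that a single algorithm saves $s$ samples on all of $\Lambda(J,\Delta)$.

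Let $W$ be a two-sided standard Brownian motion, and set
$$\mathfrak c=(4/81)^{1/3}\ \mathbb E\max_{x\in\mathbb R}\big(W(x)-x^2\big)=0.2900\ldots$$
The numerical value follows from equations (1.7) and (2.5) of Janson et al. (2010). Define
$$N=N(\alpha)=\Big(\frac1T+\Big(\frac{\gamma\Delta^2}{48}\Big)^2\Big)^{-1},\qquad s^*(\alpha)=\mathfrak c\,|\gamma|^{4/3}N^{1/3}.$$

**Theorem 2.3.** *Let $J\subset\Xi$ be a compact interval of positive length on which $\gamma$ does not vanish. As $\Delta\to0$, uniformly over $T\ge\Delta^{-4}/\log(1/\Delta)$,*
$$V(T,J,\Delta)=(1+o(1))\min_{\alpha\in J}s^*(\alpha).$$

Unless the family is Gaussian, $\gamma$ has only isolated zeros. The theorem contains two regimes:
$$s^*\sim\mathfrak c\,|\gamma|^{4/3}T^{1/3}\quad(T\Delta^4\to0),\qquad s^*\sim 48^{2/3}\mathfrak c\,|\gamma|^{2/3}\Delta^{-4/3}\quad(T\Delta^4\to\infty).$$
There is no upper limit on $T$. The second regime therefore includes the setting of Wang et al. (2024), where the instances are fixed and $T\to\infty$.

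The formula has a simple explanation. By correlating the imbalance $D$ with $S$, an algorithm can lower the density of $S-rD$ near zero. This reduces the first term of (2) by the equivalent of about $|\gamma|\sqrt{|D|}$ samples. But the correct decision threshold $rD$ depends on the unknown gap, and $S$ itself depends on the unknown baseline when $D\ne0$. Through the second term of (2), these two uncertainties cost $D^2/N$ samples.

Theorem 2.1 is proved in Section 3. Section 4 solves the trade-off just described. Sections 5 and 6 deduce the two halves of Theorem 2.3.

### 2.3 Notation

We write $\rho_v$ for the $\mathcal N(0,v)$ density, $F_v=\rho_v*F$, and $x^-=\max(-x,0)$. The value of $\operatorname{sgn}0$ is decided by a fair coin. Unless stated otherwise, $c,C>0$ depend only on the family and on $J$, and may change from line to line.

From Section 4 on, we set
$$H=\Delta/2,\qquad n=H^{-4},\qquad \ell=\lceil n^{0.58}\rceil,\qquad m=T-\ell,\qquad L=T-j,$$
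where $j$ is the largest even integer not exceeding $T-n^{0.68}$. Note that $cn/\log n\le N\le\min(T,Cn)$.

Asymptotic notation refers to $n\to\infty$ and is uniform in $T,\alpha,h$ and the algorithm. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for each $\varepsilon>0$ we have $|X|\le n^\varepsilon Y$ for large $n$. For variables that are random under the current conditioning, an exceptional event of negligible conditional probability is allowed. In particular, $O_\prec(n^{0.33})=o(N^{1/3})$ and $T^{-1/2}\log T\prec n^{-1/2}$.

## 3 Competitive Algorithms Are Balanced

Wang et al. (2024) showed that an algorithm matching the exponent of uniform sampling must split its budget evenly near ties. We need a quantitative form of this idea, valid on events of probability $T^{-1/2}$. The first lemma, proved in Appendix A, says that no sampling rule can distort the law of $S_t$ by much.

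**Lemma 3.1.** *There is a constant $C_0$ such that the following hold for every sampling rule.*

*(a) $\mathbb P(|S_t-y|\le w)\le Cw(t+w^2)^{-1/2}$ for all $y$ and all $w\ge1$.*

*(b) If $F$ is integrable with total variation at most $V$, and $t\ge1$, then*
$$|\mathbb EF(S_t)-F_t(0)|\le CVt^{-1/2}\log(2+\|F\|_1/V).$$

*(c) $\mathbb P(|S_t-y|\le C_0)\ge ct^{-1/2}e^{-Cy^2/t}$ for $t\ge C$ and $|y|\le ct$.*

*(d) $\mathbb P(|S_t|>2y,\ |S_{t'}|\le y)\le Cyt^{-1/2}e^{-cy^2/v}$ for $1\le t\le t'\le t+v$ and $1\le\sqrt v\le y\le v$.*

The lemma also applies to $S_{i+t}-S_i$ given $\mathcal F_i$, since the continuation of a sampling rule is a sampling rule.

**Lemma 3.2.** *Let $H$ be small. Suppose that $\varrho=|r(H)|>0$ and $|r(H/2)|\le\varrho/3$, and put $Q=q(H)+q(H/2)$. For every algorithm, every $x\ge C/(H\varrho)$ and every $0\le\tau\le \min(T,x/100)$,*
$$\mathbb P\big(|S_{T-\tau}|\le c\sqrt{H\varrho}\,x,\ |D_{T-\tau}|\ge x\big)\le Cx\,(Q+T^{-1/2})\,e^{-cH\varrho x}.$$

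*Proof.* By summing over $x,2x,4x,\dots$, it suffices to treat the event $x\le|D_{T-\tau}|\le2x$, with $x\le T$. Put $v=\lceil x/100\rceil$, $t=T-v$ and $y=\varepsilon\sqrt{H\varrho}\,x$, where $\varepsilon$ is a small constant. Since $\varrho\le CH^2$, we may assume that $\varrho x\le y$ and $\sqrt v\le y\le v$.

Lemma 3.1(d) bounds the probability that $|S_t|>2y$ and $|S_{T-\tau}|\le y$ by $CxT^{-1/2}e^{-c\varepsilon^2H\varrho x}$. It remains to bound the probability of
$$G=\{|S_t|\le2y,\ 0.98x\le|D_t|\le2.02x\}.$$

Let $\bar r=(r(H)+r(H/2))/2$. On $G$, Lemma 3.1(c) shows that $|S_T-\bar rD_t|\le C_0$ with conditional probability at least $cx^{-1/2}e^{-C\varepsilon^2H\varrho x}$. When this happens, the numbers $S_T-r(H)D_T$ and $S_T-r(H/2)D_T$ have opposite signs. Each has absolute value at least
$$0.98\,\varrho x/3-\varrho v-C_0\ge\varrho x/4 .$$
The answer $\delta$ disagrees with one of them, so (2) gives
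$$Q\ge\mathbb P(G)\,cx^{-1/2}\exp\big(-C\varepsilon^2H\varrho x+H\varrho x/8\big).$$
Choose $\varepsilon$ with $C\varepsilon^2\le1/16$. ∎

### 3.1 Proof of Theorem 2.1

By symmetry, take $\theta>0$. By Lemma 3.1(a) and (c), $p^U$ is of exact order $e^{-Tg}T^{-1/2}$ on each fixed instance.

The function $r$ is analytic and even, and it vanishes at $0$. Suppose first that it is not identically zero. Then Lemma 3.2 applies for all small $H$. Fix such an $H$ and put $\theta_0=H/\sigma$. Below, $C'$ may depend on $H$ and $\theta$. The hypothesis gives $Q\le C'RT^{-1/2}$.

Take $x=C_1(1+\log R)$ with $C_1$ large. The restrictions on $T$ and $R$ let us assume $x\le T$. Let $G=\{|S_T+4\varrho x|\le C_0\}$. By Lemma 3.1(c), Lemma 3.2 and (2), respectively,
$$\mathbb P(G)\ge cT^{-1/2}e^{-C\varrho^2x},$$
$$\mathbb P(G,\ |D_T|\ge x)\le C'xRT^{-1/2}e^{-cH\varrho x},$$
$$\mathbb P(G,\ |D_T|<x,\ \delta=1)\le Qe^{-2H\varrho x}.$$
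Here we used that $\varrho/H$ is small. For the same reason, when $C_1$ is large, each of the last two probabilities is at most $\mathbb P(G)/4$.

So with probability at least $\mathbb P(G)/2$ we have $\delta=-1$ and $|S_T|+|D_T|\le C'x$. Now (1) gives
$$p_{\alpha,\theta,T}\ge c\,e^{-Tg}T^{-1/2}e^{-C'x},$$
which is the claim.

If $r\equiv0$, then $D_T$ does not appear in (1) or (2). The same argument works with $\varrho=H^2$ and no condition on $D_T$. ∎

## 4 The Value of the Final Phase

From now on we work under the assumptions of Theorem 2.3. Let $K(x)=e^{-h|x|}$, so that
$$K_v''=h^2K_v-2h\rho_v.\tag{3}$$
Let $\bar K$ be the value of $\mathbb EK_L(S_j)$ under uniform sampling. The next lemma, proved in Appendix B, shows that one sample is worth $h\rho_T(0)$ on the scale of $q(h)$.

**Lemma 4.1.** *Let $0<h\le H$.*

*(a) For $0\le s=O(N^{1/3})$,*
$$2e^{Tg}p^U_{\alpha,\theta,T+s}=\bar K-h\rho_T(0)\big(s+o(N^{1/3})\big).$$

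*(b) If an algorithm samples uniformly during the first $j$ rounds, then*
$$\mathbb EK(S')=\bar K-\frac{h\gamma}3\,\mathbb E[D_m\rho_\ell'(S_m)]+O(hn^{0.33}T^{-1/2}).$$

Both halves of Theorem 2.3 reduce to one control problem. Let $\lambda$ be of order $1/N$, and define
$$B=\{|S_j|\le\sqrt L\log n,\ |D_j|\le n^{0.76}\},\qquad s(\lambda)=\mathfrak c\,|\gamma|^{4/3}\lambda^{-1/3},$$
$$\Pi_\lambda(x,d)=\frac\gamma3\,d\,\rho_\ell'(x)-\lambda d^2\rho_\ell(x).$$

**Proposition 4.2.** *On $B$, the following hold up to negligible additive terms.*

*(a) For every sampling rule,*
$$\mathbb E[\Pi_\lambda(S_m,D_m)\mid\mathcal F_j]\le(1+o(1))\,s(\lambda)\rho_L(S_j).$$

*(b) Suppose that $D_j=0$ and $u_{t+1}=\operatorname{sgn}(y_t-D_t)$, where, given $\mathcal F_j$,*
$$\max_{j\le t<m}\Big|y_t+\frac{\gamma S_t}{6\lambda(T-t)}\Big|\prec n^{0.6}.$$
*Then equality holds in (a). Moreover, for a nonrandom $\bar v=O(N^{4/3})$,*
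$$\mathbb E[D_m^2\rho_\ell(S_m)\mid\mathcal F_j]=\big(\bar v+o(N^{4/3})\big)\rho_L(S_j).$$

The proof uses the following coupling, established in Appendix C.

**Lemma 4.3.** *Given $\mathcal F_j$, the last $L$ rounds can be coupled with a filtration $(\mathcal G_t)$ and adapted processes $(S_t^\circ,D_t^\circ)$ started at $(S_j,D_j)$, such that:*

- *the increment $\zeta_{t+1}=S^\circ_{t+1}-S^\circ_t$ is standard normal and independent of $\mathcal G_t$;*
- *the increment $u^\circ_{t+1}=D^\circ_{t+1}-D^\circ_t\in\{\pm1\}$ is $\mathcal G_t$-measurable;*
- *$\max_t|S_t-S_t^\circ|\prec L^{1/4}$ and $\max_t|D_t-D^\circ_t|\prec L^{1/2}$.*

### 4.1 Proof of Proposition 4.2

**Step 1: passage to a Gaussian bridge.** Put $Y_t=-S_t^\circ/(T-t)$.

We first record a stability property. If two walks with the same starting point follow the rule $D_{t+1}=D_t+\operatorname{sgn}(y_t-D_t)$ for targets differing by at most $w$, they stay within $w+2$ of each other. Indeed, their difference can increase only when it is at most $w$.

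In case (b), we replace $D^\circ$ by the walk with target $\gamma Y_t/(6\lambda)$. This target is within $O_\prec(n^{0.6})$ of $y_t$ for $t<m$. In both cases, therefore, $|D_m-D_m^\circ|\prec n^{0.6}$ and $|S_m-S_m^\circ|\prec n^{0.17}$.

If $|S^\circ_m|\le\sqrt\ell\log n$, then $\rho_\ell(S_m)/\rho_\ell(S_m^\circ)=1+O_\prec(n^{-0.12})$ and $|Y_m|\prec n^{-0.29}$. Otherwise both densities are negligible. Using $|d|n^{-0.4}\le n^{0.3}+d^2n^{-1.1}$, we get, up to a negligible term,
$$|\Pi_\lambda(S_m,D_m)-\Pi_\lambda(S_m^\circ,D_m^\circ)|\prec\rho_\ell(S^\circ_m)\big(n^{0.31}+n^{-1.1}(D^\circ_m)^2\big).$$
The same bound holds for each of the two terms of $\Pi_\lambda$ separately. In (a), the quadratic error changes $\lambda$ by a factor $1-o(1)$. In (b), it is at most $n^{-1.1}L^2=o(N^{1/3})$. So it suffices to treat $(S^\circ,D^\circ)$.

Let $\mathbb P^\flat$ have density $\rho_1(S^\circ_{T-1})/\rho_L(S_j)$ on $\mathcal G_{T-1}$, and redefine $\zeta_T=-S^\circ_{T-1}$. Under $\mathbb P^\flat$ and given $\mathcal G_t$, the future increments are standard normals conditioned on having sum $-S_t^\circ$. Consequently, $Y_t=\mathbb E^\flat[\zeta_{t+1}\mid\mathcal G_t]$ is a martingale with variance at most $1/(T-t)$, and the law of $(Y_t-Y_j)_t$ does not depend on $S_j$. We have
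$$\mathbb E[\Pi_\lambda(S^\circ_m,D^\circ_m)\mid\mathcal F_j]=\rho_L(S_j)\,\mathbb E^\flat\Big[\frac\gamma3D_m^\circ Y_m-\lambda(D_m^\circ)^2\Big].$$

The martingale property gives
$$\mathbb E^\flat[D^\circ_mY_m]=D_jY_j+\sum_{t=j+1}^m\mathbb E^\flat[u_t^\circ\zeta_t].$$
Extending the sum to $T$ changes it by at most $\sum_{t=m}^{T-1}\mathbb E^\flat|Y_t|\prec n^{0.29}$.

We may also replace $(D_m^\circ)^2$ by $(D_T^\circ)^2$. In (a), use $(D^\circ_m)^2\ge(1-n^{-0.1})(D_T^\circ)^2-n^{0.1}\ell^2$. In (b), use $\lambda L\ell\prec n^{0.26}$. It remains to study the $\mathbb P^\flat$-expectation of
$$\frac\gamma3\Big(D_jY_j+\sum_{t>j}u^\circ_t\zeta_t\Big)-\lambda(D_T^\circ)^2.\tag{4}$$

**Step 2: rearranging the increments.** Take a row of $L$ empty cells. In round $t$, write $\zeta_t$ in the leftmost empty cell if $u_t^\circ=1$, and in the rightmost empty cell otherwise.

The cell is chosen before $\zeta_t$ is seen, and the future increments are conditionally exchangeable. By backward induction, the completed row has the law of $L$ standard normals conditioned on having sum $LY_j$. This law does not depend on the sampling rule.

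Let $U_i$ be the sum of the first $i$ cells, and put
$$\Gamma_\lambda(i)=\frac\gamma3(D_jY_j+2U_i-U_L)-\lambda(D_j+2i-L)^2,\qquad0\le i\le L.$$
Then (4) equals $\Gamma_\lambda(I)$, where $I$ is the number of rounds with $u^\circ_t=1$. In particular, it is at most $\max_i\Gamma_\lambda(i)$.

**Step 3: the tracking rule finds the maximum.** Suppose that the empty cells after round $t$ are $a+1,\dots,b$. Then
$$b-a=T-t,\qquad U_b-U_a=(T-t)Y_t,\qquad D_t^\circ=D_j+a+b-L.$$
It follows that
$$\Gamma_\lambda(b)-\Gamma_\lambda(a)=4\lambda(T-t)\Big(\frac{\gamma Y_t}{6\lambda}-D_t^\circ\Big).$$
So the rule in (b) removes from $\{a,\dots,b\}$ an endpoint at which $\Gamma_\lambda$ is no larger than at the other endpoint. This preserves the maximum over the interval. Hence $\Gamma_\lambda(I)=\max_i\Gamma_\lambda(i)$.

**Step 4: the expected maximum.** Represent $U_i$ as $iY_j+W(i)-iW(L)/L$. Put $i_0=(L-D_j)/2$ and $x=i-i_0$. Up to a centered variable that does not depend on $i$,
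$$\Gamma_\lambda(i)=\frac{2\gamma}3\big(\widetilde W(x)+x\chi\big)-4\lambda x^2,$$
where $\widetilde W(x)=W(i_0+x)-W(i_0)$ and $\chi=Y_j-W(L)/L$.

For each $\varepsilon>0$, the linear term is at most $4\varepsilon\lambda x^2+C\chi^2/(\varepsilon\lambda)$ in absolute value. Moreover, $\mathbb E\chi^2/\lambda\prec n^{0.32}$. Brownian scaling gives
$$\mathbb E\max_{x\in\mathbb R}\Big(\frac{2\gamma}3\widetilde W(x)-4\lambda x^2\Big)=s(\lambda).$$
Letting $\varepsilon\to0$ slowly proves (a).

In case (b), $x$ ranges over a unit grid in $[-L/2,L/2]$. On the natural scale $\lambda^{-2/3}$, the mesh tends to zero and the range tends to $\mathbb R$. Dominated convergence gives $\mathbb E^\flat\max\Gamma_\lambda=(1+o(1))s(\lambda)$. With Step 3, this proves equality.

Finally, let $\bar v$ be the value of $\mathbb E^\flat(D^\circ_T)^2$ when $S_j=0$. Since
$$\frac\lambda2(D_T^\circ)^2=\Gamma_{\lambda/2}(I)-\Gamma_\lambda(I)\le\max\Gamma_{\lambda/2}-\max\Gamma_\lambda,$$
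we have $\bar v=O(N^{4/3})$. Any other value of $S_j$ shifts all targets by $\gamma Y_j/(6\lambda)\prec n^{0.66}$. By the stability property, it changes $D_T^\circ$ by $o(N^{2/3})$. This proves the last assertion. ∎

## 5 No Algorithm Saves More

**Theorem 5.1.** *Let $J'\subset J$ be an interval of fixed positive length. If an algorithm saves $s\ge0$ samples on all of $\Lambda(J',\Delta)$, then $s\le(1+o(1))\max_{J'}s^*$.*

*Proof.* As $p^U$ is monotone in the budget, we may assume that $s\le2\max_{J'}s^*$. The algorithm also saves $0$ samples, so $q(H)+q(H/2)\le C/(H\sqrt T)$ for all $\alpha\in J'$.

We evaluate (2) at $h_1=H/\log n$ and $h_2=H$. Let $G=\{|S_m|\le\sqrt\ell\log n\}$. By Lemma 3.1(a), $\mathbb P(G)\prec\sqrt{\ell/T}$ and $\mathbb P(B)\prec\sqrt{L/T}$.

**Step 1: large imbalances.** Let $h\in\{h_1,h_2\}$. Apply Lemma 3.2 with $x=n^{0.76}$ and $\tau=L$, noting that $H\varrho$ is of order $n^{-3/4}$. It shows that
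$$\sqrt T\ \mathbb P\big(|S_j|\le\sqrt L\log n,\ |D_j|>n^{0.76}\big)$$
is negligible.

We also have $K_L(x)\le e^{-h|x|/2}+2e^{-x^2/(8L)}$. With Lemma 3.1(a), this shows that $\sqrt T\,\mathbb E[K_L(S_j);B^c]$ is negligible. Applying Lemma 3.1(b) both to the algorithm and to uniform sampling gives
$$\mathbb E[K_L(S_j);B]=\bar K+O(T^{-1/2}\log n).\tag{5}$$

**Step 2: the first term of (2).** Since $|D_T-D_m|\le\ell$, Lemma 3.1(b) yields
$$\mathbb E[K(S')\mid\mathcal F_m]\ge(1-Ch^3\ell)\,K_\ell(S_m-rD_m)-C\ell^{-1/2}\log n .$$
On $B\cap G$, both $1/h$ and $|rD_m|$ are $O(n^{0.26})$, whereas $\sqrt\ell\ge n^{0.29}$. Expanding $\rho_\ell$ inside the convolution $K_\ell=K*\rho_\ell$, and using that $K$ is even, we find
$$K_\ell'(S_m)=\frac2h\Big(\rho'_\ell(S_m)+O_\prec(h^{-2}\ell^{-3/2})\,\rho_\ell(S_m)\Big).$$
Between $S_m$ and $S_m-rD_m$, we likewise have $K_\ell\le C\rho_\ell(S_m)/h$ and $|K_\ell''|\prec\rho_\ell(S_m)/(h\ell)$.

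Now apply Taylor's formula. Use $2r/h^2=\gamma/3+O(h^2)$, the bounds $h\ell=O(n^{0.33})$ and $h^{-2}\ell^{-3/2}\prec n^{-0.37}$, and the inequality $|d|n^{-0.37}\le n^{0.3}+d^2n^{-1.04}$. On $B\cap G$, this gives
$$\frac{K_\ell(S_m)-\mathbb E[K(S')\mid\mathcal F_m]}h\le\frac\gamma3D_m\rho'_\ell(S_m)+n^{-1.03}D_m^2\rho_\ell(S_m)+O_\prec(n^{0.33}\ell^{-1/2}).$$
On $B\setminus G$, the inequality holds with a negligible last term, because $K_\ell(S_m)$, $\rho_\ell(S_m)$ and $\rho_\ell'(S_m)$ are negligible.

By Lemma 3.1(b), $\mathbb E[K_\ell(S_m)\mid\mathcal F_j]=K_L(S_j)+O(L^{-1/2}\log n)$. Together with (5), we obtain
$$\frac{\bar K-\mathbb EK(S')}h\le\mathbb E\Big[\frac\gamma3D_m\rho'_\ell(S_m)+n^{-1.03}D_m^2\rho_\ell(S_m);B\Big]+o(N^{1/3}T^{-1/2}).\tag{6}$$

**Step 3: the second term of (2).** This term is at least $2h\,\mathbb E(\delta S')^-$. Write $S'_{\alpha,i}$ for the statistic $S'$ computed with baseline $\alpha$ and $h=h_i$.

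Draw $\alpha$ uniformly from $J'$ and run the algorithm at the tie $\alpha$. Then draw $\tilde\alpha$ from the posterior of $\alpha$, and draw $i$ uniformly from $\{1,2\}$. Let $\mathcal L$ be the expectation of $2(\delta S'_{\tilde\alpha,i})^-$ over $(\tilde\alpha,i)$. The average of $2\mathbb E(\delta S'_{\alpha,i})^-$ over $(\alpha,i)$ equals the average of $\mathbb E\mathcal L$ over $\alpha$.

Fix $\alpha$ at distance at least $T^{-0.4}$ from the endpoints of $J'$. Outside an event whose probability is $O(T^{-a})$ for every $a$, we have
$$|A_m|,\ |A_T|\le\sqrt T\log T,\qquad|A_T-A_m|\le\sqrt\ell\log^2T.$$
Assume these bounds. Let $\bar X_T$ be the mean of all rewards, and define $z$ by $\phi'(\tilde\alpha)=\bar X_T-\sigma z/\sqrt T$.

The posterior density is proportional to the log-concave function $\exp(T(\tilde\alpha\bar X_T-\phi(\tilde\alpha)))$ on $J'$. A second-order expansion at its mode shows that $z$ has density at least $(1-o(1))\rho_1(z)$ on $|z|\le\log n$. For such $z$, we have $|\tilde\alpha-\alpha|\prec n^{-1/2}$ and, on $B$,
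$$\frac{\sigma(\tilde\alpha)}\sigma S'_{\tilde\alpha,i}=S_T-y+D_m\eta+O_\prec(n^{0.08}),\qquad y=\frac{D_mA_m}T,\quad\eta=\frac z{\sqrt T}-r(h_i).$$

Let $\mathbb E_\eta$ average over $i$ and over a standard normal $z$ conditioned on $|z|\le\log n$. Then
$$\operatorname{Var}\eta=(1+o(1))\Big(\frac1T+\frac{\gamma^2H^4}{144}\Big)=\frac{1+o(1)}N .$$
The answer $\delta$ does not depend on $(\tilde\alpha,i)$. Hence $\mathcal L\ge(1-o(1))\Psi(S_T-y)$, where
$$\Psi(x)=\min_{\epsilon=\pm1}2\,\mathbb E_\eta\Big[\big((\epsilon(x+D_m\eta))^--n^{0.1}\big)^+\Big].$$

The function $\Psi$ is unimodal. Its height, and every point of its support, are $O_\prec(|D_m|n^{-1/2})$. Without the subtraction of $n^{0.1}$, it would equal
$$\mathbb E_\eta|x+D_m\eta|-|x+D_m\mathbb E_\eta\eta|,$$
whose integral is $D_m^2\operatorname{Var}\eta$. Therefore
$$\int\Psi\ge D_m^2\operatorname{Var}\eta-O_\prec(|D_m|n^{-0.4})\ge(1-o(1))\frac{D_m^2}N-n^{0.31}.$$

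Both $y$ and $\Psi$ are $\mathcal F_m$-measurable. On $B\cap G$, the density $\rho_\ell(\cdot-S_m)$ equals $(1+o(1))\rho_\ell(S_m)$ on the support of $\Psi(\cdot-y)$. Apply Lemma 3.1(b) given $\mathcal F_m$; its error is $O_\prec(n^{0.26}\ell^{-1/2})$. We obtain
$$\mathbb E\mathcal L\ge\frac{1-o(1)}N\,\mathbb E[D_m^2\rho_\ell(S_m);B]-o(N^{1/3}T^{-1/2}).\tag{7}$$

**Step 4: conclusion.** By the hypothesis, (2) and Lemma 4.1(a), the number $\rho_T(0)(s-o(N^{1/3}))$ is at most the average over $(\alpha,i)$ of
$$h_i^{-1}\big(\bar K-\mathbb EK(S')\big)-\mathbb E\mathcal L .$$

For $\alpha$ away from the endpoints, (6) and (7) bound this by
$$\mathbb E[\Pi_\lambda(S_m,D_m);B]+o(N^{1/3}T^{-1/2}),\qquad\lambda=(1-o(1))/N.$$
Lemma 3.1(b) gives $\mathbb E\rho_L(S_j)=(1+o(1))\rho_T(0)$. By Proposition 4.2(a), the bound is at most $(1+o(1))s^*(\alpha)\rho_T(0)$.

The remaining $\alpha$ form a fraction $O(T^{-0.4})$ of $J'$. For them we use $\bar K/h_i\prec n^{1/2}T^{-1/2}$, so they contribute $O_\prec(n^{0.1}T^{-1/2})$. ∎

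## 6 An Algorithm Attaining the Bound

### 6.1 The Mirror Tracking Algorithm

**Algorithm 1 (Mirror Tracking).** *Input:* $T$, $J$, $\Delta$.

1. Pull each arm $j/2$ times. Let $\bar X$ be the mean of these $j$ rewards, and let $\hat\alpha\in J$ minimize $|\phi'(\hat\alpha)-\bar X|$. Let $\hat\sigma,\hat\gamma,\hat N$ be the values of $\sigma,\gamma,N$ at $\hat\alpha$.
2. For $t\ge j$, maintain
$$\hat S_t=\frac1{\hat\sigma}\sum_{i\le t}u_i(X_i-\bar X)-\frac{\hat\gamma\Delta^2}{48}D_t .$$
3. For $t=j,\dots,T-1$, choose
$$u_{t+1}=\operatorname{sgn}\Big(-\frac{\hat\gamma\hat N\hat S_t}{6(T-t)}-D_t\Big).$$
4. Return $\delta=\operatorname{sgn}\hat S_T$.

When $\gamma>0$, the best static allocation favors the better arm, whose variance is larger. Mirror Tracking favors the arm that is currently *behind*. The reason is that only runs ending in an error matter, and on those runs the trailing arm is the better one.

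### 6.2 Analysis of Mirror Tracking

**Theorem 6.1.** *Mirror Tracking saves $(1-o(1))s^*(\alpha)$ samples on every $(\alpha,\theta)\in\Lambda(J,\Delta)$.*

*Proof.* The algorithm treats the arms symmetrically, so $q(h)=2e^{Tg}p_{\alpha,\theta,T}$. By Lemma 4.1(a), it suffices to show that, for all $0<h\le H$,
$$q(h)\le\bar K-h\rho_T(0)\big(s^*(\alpha)-o(N^{1/3})\big).\tag{8}$$
We have $\hat S_t=(\sigma/\hat\sigma)(S_t-\hat rD_t)$, where
$$\hat r=\frac{A_j}j+\frac{\hat\sigma}\sigma\cdot\frac{\hat\gamma H^2}{12}$$
is $\mathcal F_j$-measurable. If $\delta S'<0$, then $S_T$ lies between $rD_T$ and $\hat rD_T$. In particular, $|S'|\le|\hat r-r|L$.

**Step 1: localization.** Let $\Omega=B\cap\{|A_j|\le\sqrt T\log T\}$. We claim that $\Omega^c$ contributes a negligible multiple of $hT^{-1/2}$ both to the second term of (2) and to $h\,\mathbb E[D_m\rho'_\ell(S_m)]$.

On $\{|A_j|>\sqrt T\log T\}$, this follows from the Cauchy–Schwarz inequality and $\sinh x\le xe^x$. Indeed, $h|\hat r-r|L$ has bounded exponential moments, since $HL/\sqrt T\to0$ and $H^3L\to0$. On the rest of $\Omega^c$, we have $|S_j|>\sqrt L\log n$ and $|\hat r|L\prec n^{0.18}$. There the claim follows from Lemma 3.1(a) and (d).

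On $\Omega$, the estimates $\hat\sigma,\hat\gamma,\hat N$ have relative errors $O_\prec(n^{-1/2})$. Also $|\hat rD_t|\prec n^{0.18}$ and, given $\mathcal F_j$, $\max_{t\ge j}|S_t|\prec\sqrt L$. Since $N/\ell=O(n^{0.42})$, Proposition 4.2(b) applies with $\lambda=1/N$.

**Step 2: the cost of a misplaced threshold.** On $\Omega$, replacing $D_T$ by $D_m$ moves each of the two thresholds by $O_\prec(n^{0.08})$. The integrand in the second term of (2) is therefore at most $(1+o(1))hF(S_T)$, where
$$F(x)=2\big(|x-rD_m|+n^{0.1}\big)$$
if $x$ is within $n^{0.1}$ of the segment joining $rD_m$ to $\hat rD_m$, and $F(x)=0$ otherwise.

The integral of $F$ is $(\hat r-r)^2D_m^2+O_\prec(n^{0.28})$, and its total variation is $O_\prec(n^{0.18})$. If $|S_m|\le\sqrt\ell\log n$, apply Lemma 3.1(b) given $\mathcal F_m$. Otherwise, $\mathbb E[F(S_T)\mid\mathcal F_m]$ is negligible by Chernoff's bound. So the second term of (2) is at most
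$$(1+o(1))\,h\,\mathbb E\big[(\hat r-r)^2D_m^2\rho_\ell(S_m);\Omega\big]+o(hN^{1/3}T^{-1/2}).$$

Write $\widetilde{\mathbb E}[X]=\mathbb E[X\rho_L(S_j);\Omega]/\rho_T(0)$, so that $\widetilde{\mathbb E}[1]=1+o(1)$. We show in Step 3 that
$$\widetilde{\mathbb E}(\hat r-r)^2\le(1+o(1))/N.\tag{9}$$
Given this, Lemma 4.1(b) and Proposition 4.2(b) yield
$$\frac{\bar K-q(h)}{h\rho_T(0)}\ge s^*(\alpha)+\bar v\Big(\frac1N-\widetilde{\mathbb E}(\hat r-r)^2\Big)-o(N^{1/3})\ge s^*(\alpha)-o(N^{1/3}),$$
which is (8).

**Step 3: proof of (9).** On $\Omega$,
$$\hat r-r=\frac{A_j}j+a+o(N^{-1/2}),\qquad a=\frac{\gamma(H^2-2h^2)}{12},\qquad a^2\le\frac{\gamma^2H^4}{144}.$$
If $T\ge n^{1.1}$, then $A_j/j=o(N^{-1/2})$ on $\Omega$, and (9) follows.

Suppose that $T<n^{1.1}$. The variables $A_j$ and $S_j$ are the sum and the difference of two independent sums of $j/2$ copies of $Z_1$. Couple each of these sums with a normal variable as in Appendix C. The error is $O_\prec(T^{1/4})$, which is polynomially smaller than $\sqrt L$. The Gaussian counterparts of $A_j$ and $S_j$ are independent with law $\mathcal N(0,j)$. Hence
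$$\widetilde{\mathbb E}(A_j/j+a)^2\le 1/T+a^2+o(1/N),$$
which gives (9). ∎

**Proof of Theorem 2.3.** Theorem 6.1 gives the lower bound on $V$. For the upper bound, apply Theorem 5.1 to a short interval $J'$ containing a minimizer of $s^*$. As $|\alpha-\alpha'|\to0$, the ratio $s^*(\alpha')/s^*(\alpha)$ tends to $1$ uniformly in $T$ and $\Delta$. Letting the length of $J'$ tend to zero completes the proof. ∎

## 7 Related Work and Discussion

### 7.1 Error Exponents

Glynn and Juneja (2004) computed the exponents of static algorithms. For two arms, Kaufmann et al. (2016) showed that the best static exponent bounds that of every consistent algorithm. Degenne (2023) proved that no algorithm attains this bound on all Bernoulli instances.

The closest work is Wang et al. (2024). The idea of controlling an algorithm through its behavior at ties is theirs, and Lemma 3.2 is a quantitative counterpart of their stability theorem. Our savings are $o(T)$, in agreement with their result.

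With three or more arms, Imbens et al. (2025) dominate the exponent of uniform sampling for Gaussian rewards. Goldberger (2026) shows that the best static exponent is not universally attainable with three or more arms in any one-parameter exponential family. All these results concern exponents and do not determine $V$.

### 7.2 Finer Comparisons in A/B Testing

Counting the additional observations one procedure needs to match another is the notion of deficiency of Hodges and Lehmann (1970). Azriel et al. (2011) study the large-deviation optimal allocation for binary responses. Kato et al. (2022) and Adusumilli (2022) study the first-order optimality of the Neyman allocation for small gaps; in our model that allocation is asymptotically uniform. Shi et al. (2024) expand the error probability of static allocations beyond the exponent.

In the classical selection literature, Nebenzahl and Sobel (1972) found that play-the-winner sampling has the same error as uniform sampling for an even budget. The curtailed procedures of Bechhofer and Kulkarni (1982) also have the same error, and stop early on some runs. Definition 2.2 instead concerns a budget that must be respected on every run.

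### 7.3 Techniques

Lemma 3.1 uses Lindeberg's method with an induction, in the manner of Bolthausen (1982). The rearrangement in Section 4.1 is a form of the predictable sampling theorem of Kallenberg (1988). The expected maximum of Brownian motion minus a parabola was computed by Daniels and Skyrme (1985) and Janson et al. (2010).

## 8 Conclusion

For skewed rewards, adaptivity can improve on uniform sampling on every instance with a small bounded gap, and we have determined by how much. The improvement is real but modest. For Bernoulli rewards with a baseline of 1% and $\Delta=0.02$, the formula for $s^*$ gives about 610 samples at $T=10^6$, and about 3,200 as $T\to\infty$. These figures only illustrate the leading term, since we have not optimized the remainders.

Our upper bound on the saving requires $T\Delta^4\ge1/\log(1/\Delta)$, and the constant is exact only as $\Delta\to0$. We have not determined $V$ for a large $\Delta$, or at baselines where the skewness vanishes.

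## Appendix A. Proof of Lemma 3.1

Given $\mathcal F_t$, the increment $u_{t+1}Z_{t+1}$ has mean $0$, variance $1$ and third moment $\gamma u_{t+1}$. Also, $\mathbb Ee^{c|Z_1|}\le C$.

**(a)** Fix an integer horizon $T_1$. For $\tau=T_1-t\ge1$, put
$$M_t=\tau^{-1/2}\sup_y\mathbb P(|S_t-y|\le\sqrt\tau).$$
For $v\in[\tau/2,2\tau]$, we have $|\rho_v^{(i)}(x)|\le C_i\tau^{-(i+1)/2}e^{-|x|/\sqrt\tau}$. Suppose that $F^{(a)}$ is a finite signed measure of norm $\|F^{(a)}\|$, and let $i\ge a$. Covering the line by intervals of length $\sqrt\tau$ gives
$$\mathbb E\sup_{|z|\le w,\ v\in[\tau/2,2\tau]}|F_v^{(i)}(S_t+z)|\le C_i\Big(1+\frac w{\sqrt\tau}\Big)\|F^{(a)}\|\,\tau^{-(i-a)/2}M_t.\tag{10}$$

Now $F_\tau$ is obtained from $F_{\tau-1}$ by averaging over a standard normal increment. Compare this increment with $u_{t+1}Z_{t+1}$ by Taylor's formula. The first two moments agree. Since $Z_{t+1}$ is independent of $S_t$, (10) bounds the remainders, and for $\tau\ge2$ and $a\le3$,
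$$|\mathbb EF_{\tau-1}(S_{t+1})-\mathbb EF_\tau(S_t)|\le C\|F^{(a)}\|\,\tau^{-(3-a)/2}M_t.\tag{11}$$
Take $F$ to be a point mass, and sum over the rounds. This gives
$$M_t\le C\sup_y\mathbb E\rho_{T_1-t}(S_t-y)\le CT_1^{-1/2}+C\sum_{i<t}(T_1-i)^{-3/2}M_i .$$
The coefficients have a bounded sum, so the discrete Gronwall inequality yields
$$M_t\le CT_1^{-1/2}.\tag{12}$$
Choosing $T_1=t+\lceil w^2\rceil$ proves (a).

**(b)** Take $T_1=t+1$ and use (11) with $a=0$ and $a=1$. Then
$$|\mathbb EF_1(S_t)-F_{t+1}(0)|\le\frac C{\sqrt t}\sum_{\tau\ge2}\min\Big(\frac V\tau,\frac{\|F\|_1}{\tau^{3/2}}\Big)\le\frac{CV}{\sqrt t}\log\Big(2+\frac{\|F\|_1}V\Big).$$
Write $F$ as a signed mixture of indicators of half-lines. Part (a) then gives $\mathbb E|F-F_1|(S_t)\le CVt^{-1/2}$. Finally, $|F_{t+1}(0)-F_t(0)|\le CV/t$.

**(c)** By (b), there is $C_0$ such that
$$\mathbb P(|S_t-y|\le w)\ge cw/\sqrt t\qquad\text{for }C_0\le w\le\sqrt t,\ |y|\le2\sqrt t .$$
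For general $y$, split the rounds into $k=\max(1,\lceil y^2/t\rceil)$ nearly equal blocks. Their length exceeds a large constant, because $t\ge C$ and $|y|\le ct$. Require block $i<k$ to end within $\frac12\sqrt{t/k}$ of $iy/k$, and the last block to end within $C_0$ of $y$. Applying the displayed bound successively gives a probability of at least $c^kt^{-1/2}$.

**(d)** For an integer $k\ge2$, part (a) gives $\mathbb P(ky<|S_t|\le(k+1)y)\le Cyt^{-1/2}$. Chernoff's bound with parameter $cy/v$ gives
$$\mathbb P(|S_{t'}-S_t|\ge(k-1)y\mid\mathcal F_t)\le2e^{-c(k-1)y^2/v}.$$
Multiply these bounds and sum over $k$. ∎

## Appendix B. Proof of Lemma 4.1

We use (10) and (12) with $\|K\|=2/h$, $\|K'\|=2$ and $\|K''\|=4h$. All errors in this appendix are expressed in units of $hT^{-1/2}$. We also use the bounds
$$|K-K_1|(x)\le C\int e^{-|x-y|}\,|K''|(dy),\qquad\mathbb EK_v(S_t)\le \frac C{h\sqrt T}\quad(t\ge j,\ v\ge0).$$

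**(a)** Let $T'=2\lfloor(T+s)/2\rfloor$ and $s'=T'-T$. The left side equals $e^{-s'g}\mathbb EK(S_{T'})$.

Replace $K$ by $K_1$, and then replace the increments after round $j$ by normal variables, one pair of pulls at a time. The increment of a pair is symmetric, so three moments match and each remainder is $O(1/\tau)$. Hence $\mathbb EK(S_{T'})$ equals $\mathbb EK_{L+s'}(S_j)$ with error $O(\log n)$.

Replacing $g$ by $h^2/2$ costs $O((s+1)h^2)$. By (3),
$$e^{-s'h^2/2}K_{L+s'}=K_L-h\int_0^{s'}e^{-vh^2/2}\rho_{L+v}\,dv .$$
Here $s'h^2\to0$, and Lemma 3.1(b) gives $\mathbb E\rho_{L+v}(S_j)=(1+o(1))\rho_T(0)$. This proves (a).

**(b)** We have $D_j=0$ and $|D_t|\le L$ for $t\ge j$. Put $w=|r|L=O(n^{0.18})$. We make five replacements.

1. Since $h^3L\to0$, we have $|K(S')-K(S_T-rD_m)|\le Ch^3\ell\,K(S_T)$. So replacing $K(S')$ by $K(S_T-rD_m)$ costs $O(h\ell)=O(n^{0.33})$.

2. Smooth $K$ and replace the last $\ell$ increments by normal variables, as in (11). The shift $rD_m$ is absorbed by the supremum in (10). This gives $\mathbb EK_\ell(S_m-rD_m)$, with error
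$$C\sum_{\tau\le\ell}(1+w/\sqrt\tau)\,\tau^{-1/2}=O(n^{0.29}).$$

3. Expand to obtain $\mathbb EK_\ell(S_m)-r\,\mathbb E[D_mK'_\ell(S_m)]$. By (10) with $a=0$ and $i=2$, the error is $O(h^2L^2/\ell)=O(n^{0.28})$.

4. Put $Q_t=K'''_{T-t}(S_t)$. Replace the increments between rounds $j$ and $m$, now keeping the third-order terms. With error $O(\log n)$, this turns $\mathbb EK_\ell(S_m)$ into
$$\bar K+\frac\gamma6\sum_{t=j}^{m-1}\mathbb E[u_{t+1}Q_t].$$

5. Summation by parts gives
$$\sum_{t=j}^{m-1}\mathbb E[u_{t+1}Q_t]=\mathbb E[D_mQ_m]-\sum_{t=j}^{m-1}\mathbb E\big[D_{t+1}\big(\mathbb E[Q_{t+1}\mid\mathcal F_t]-Q_t\big)\big].$$
By Taylor's formula and (10) with $a=2$ and $i=6$, the last sum is at most $CL\sum_{\tau\ge\ell}\tau^{-2}=O(n^{0.1})$ in absolute value.

Thus, with error $O(n^{0.33})$, $\mathbb EK(S')$ equals
$$\bar K+\mathbb E\Big[D_m\Big(\frac\gamma6K_\ell'''-rK'_\ell\Big)(S_m)\Big].$$
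By (3),
$$\frac\gamma6K'''_\ell-rK'_\ell=-\frac{h\gamma}3\rho'_\ell+O(h^4)\,K'_\ell .$$
The last term costs $O(h^3L)=o(1)$. ∎

## Appendix C. Proof of Lemma 4.3

We use Skorokhod's embedding (Hall and Heyde, 1980, Appendix I). It provides a Brownian motion $\beta$ and stopping times $0=\vartheta_0\le\vartheta_1\le\cdots$ such that the pairs
$$\big(\vartheta_k-\vartheta_{k-1},\ \beta(\vartheta_k)-\beta(\vartheta_{k-1})\big)$$
are identically distributed, each independent of the past at time $\vartheta_{k-1}$. The second coordinate has the law of $Z_1$. Moreover, $\mathbb E\vartheta_1=1$ and $\mathbb E\vartheta_1^a\le C_a\mathbb E|Z_1|^{2a}$ for all $a\ge1$.

Run the algorithm with $Z_{j+k}=\beta(\vartheta_k)-\beta(\vartheta_{k-1})$. Put $u(v)=u_{j+k}$ on $(\vartheta_{k-1},\vartheta_k]$, and $u(v)=1$ after $\vartheta_L$. This process is predictable. Define
$$\tilde\beta(v)=\int_0^vu\,d\beta,\qquad d(v)=D_j+\int_0^vu(v')\,dv' .$$
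By Lévy's characterization, $\tilde\beta$ is a Brownian motion in the same filtration, and $\tilde\beta(\vartheta_k)=S_{j+k}-S_j$. Let $\mathcal G_{j+k}$ be that filtration at time $k$, and set $S^\circ_{j+k}=S_j+\tilde\beta(k)$.

Both $\vartheta_k-k$ and $d(\vartheta_k)-D_{j+k}$ are martingales whose increments have bounded moments of every order. By Burkholder's inequality, their maxima over $k\le L$ are $O_\prec(\sqrt L)$. The Gaussian tail bound for Brownian increments then gives $\max_t|S_t-S_t^\circ|\prec L^{1/4}$. Since $d$ is 1-Lipschitz, we also get $\max_k|d(k)-D_{j+k}|\prec\sqrt L$.

Finally, define
$$D^\circ_{j+k+1}=D^\circ_{j+k}+\operatorname{sgn}\big(d(k)-D^\circ_{j+k}\big),$$
with ties resolved as $+1$. This increment is $\mathcal G_{j+k}$-measurable, and $|D^\circ_{j+k}-d(k)|\le2$ by induction. ∎
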